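# What Weak Policywise Submodularity Buys: The Optimal Tradeoff between Batches and Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial-adaptive policy selects items in batches and sees their states only when a batch ends. Tang and Yuan introduced weak policywise submodularity to show that, for monotone utilities, $O(\log n\log(B/c_{\min}))$ batches give a constant fraction of the fully adaptive optimum. We ask what their assumption is worth when the number of batches $r$ is arbitrary, possibly one. For a cardinality constraint $k$ and $x=\ln(n/k)/r$, we show that the optimal approximation ratio is $\Theta(r/k+\ln(1+x)/x)$. Without the assumption, the ratio can be exponentially small in $x$. The guarantee $\Omega(\ln(1+x)/x)$ holds for non-monotone utilities and knapsack constraints, and it is attained by density-greedy policies with a fixed batch schedule. The matching impossibility result holds even for monotone policywise submodular utilities and unlimited computation. For that class we also find the leading constant: the optimal ratio is $(1+o(1))\ln x/x$ when $x\to\infty$ and $k/r\gg x/\ln x$.

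## 1. Introduction

In active learning, experimental design and viral marketing, feedback is often slow, and a deadline fixes how many times we can wait for it. The relevant question is then how much utility $r$ batches can collect compared with a fully adaptive policy. Tang and Yuan (2021b) bound the number of batches of their policy for monotone utilities that are *weak policywise submodular* with respect to all knapsack constraints. This property says that what remains to be gained after an observation never exceeds the optimum of the original problem. They use it to control a failure event, and their bound applies once $r$ is of order $\log n\log(B/c_{\min})$, where $B$ is the budget and $c_{\min}$ is the smallest cost. We show that the property has much stronger consequences, and we determine them for every $r$.

Let $L=\max\{1,\ln(c(E)/B)\}$, where $c(E)$ is the total cost of the $n$ items, and put
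$$x=\frac Lr,\qquad \Lambda=\frac{x}{\ln(1+x)} .$$
Our contributions are as follows.

- For monotone policywise submodular utilities under a cardinality constraint, greedy selection in $r$ equal batches has ratio $(1-o(1))\ln x/x$ (Theorem 1).
- Our main result assumes only adaptive submodularity and the weak property. For every $r$, every knapsack constraint and possibly non-monotone utilities, $r$ batches achieve ratio $\Omega(1/\Lambda)$ (Theorem 2). Thus one batch achieves $\Omega(\log\log n/\log n)$, and $O(\log n)$ batches achieve a constant, regardless of $c_{\min}$.
- Theorem 2 is optimal up to a constant factor for every $r$, and the leading constant in Theorem 1 is optimal (Theorem 3). The hard instance counts the classes of an Ewens random partition.
- If the weak property is assumed only for cardinality constraints, the ratio can be as small as $(r+1)\exp(-x/2)$ (Proposition 1). Assuming it for all knapsack constraints is therefore essential.

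## 2. Related Work

Golovin and Krause (2011) defined adaptive submodularity and analyzed the fully adaptive greedy policy. Chen and Krause (2013) ran greedy in batches of fixed size and compared it with policies that use the same batch size. Esfandiari et al. (2021) gave a policy with $O(\log n\log k)$ batches for monotone utilities, and showed that a constant ratio requires $\Omega(\log n)$ batches for general adaptive submodular functions. Tang and Yuan (2021b) treated knapsack constraints and non-monotone utilities, but bounded the number of batches only in the monotone case. Policywise submodularity is due to Tang and Yuan (2021a), who verified it for independent items, generalized binary search and viral marketing. For independent items and monotone submodular utilities, one batch already gives $1-1/\mathrm e$ under a matroid constraint (Asadpour and Nazerzadeh 2016).

The closest recent result is due to de Azevedo and Hennebelle (2026). They prove that the adaptivity gap of influence maximization with full-adoption feedback is $O(\log n/\log\log n)$. Their proof repeatedly selects an auxiliary batch until no item has a large marginal utility, and bounds the gain of each batch by the non-adaptive optimum. The case $r=1$ of Theorem 1 is essentially their argument in an abstract setting. Theorem 3 shows that policywise submodularity alone cannot improve their bound. Their argument does not give Theorem 2, because the weak property allows a set to become more valuable after an observation.

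We borrow three further ideas. Geometric decay of large marginals across batches appears in Esfandiari et al. (2021), Tang and Yuan (2021b), and de Azevedo and Hennebelle (2026). Lemma 1 is a moment version that allows random thresholds and negative marginals. Discarding greedy choices at random comes from Amanatidis et al. (2020) and Tang (2021). The auxiliary policy in Lemma 8 uses sampling and pruning, as in Clarkson (1995) and Kumar et al. (2015).

## 3. Preliminaries and Problem Formulation

### 3.1 Items and States

There is a set $E$ of $n$ items with positive additive costs $c$. Item $e$ has a random state $\Phi(e)$ in a finite set, and the joint distribution of the states is known. A *partial realization* $\psi$ gives the states of a subset $\mathrm{dom}(\psi)$. We only use partial realizations of positive probability, and write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Selecting $S$ yields utility $f(S,\Phi)\ge0$.

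We abbreviate $f(\emptyset)=\mathbb E f(\emptyset,\Phi)$ and $f(e)=\mathbb Ef(\{e\},\Phi)$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. For $X\in\mathbb R^E$, let $X(T)=\sum_{e\in T}X(e)$.

### 3.2 Policies and Problem Formulation

A policy $\pi$ selects items using past observations and private coins. Its selected set is $E(\pi)$ and its expected utility is $f_{avg}(\pi)$. The policy $\pi@\sigma$ runs $\pi$ and then runs $\sigma$ from a fresh start. Both $\pi@\sigma$ and $\sigma@\pi$ select $E(\pi)\cup E(\sigma)$.

A policy is feasible if $c(E(\pi))\le B$ always. We assume that every item costs at most $B$. Let $\pi^*$ be an optimal feasible policy and $\mathrm{OPT}=f_{avg}(\pi^*)$.

An *$r$-batch policy* selects $r$ sets in turn. Each set, including its size, may depend on the states of the earlier sets. The *ratio* of $\pi$ is $f_{avg}(\pi)/\mathrm{OPT}$. A cardinality constraint is the case $c\equiv1$, $B=k$. In that case we assume $r\le k$ and $n\ge3k$, so $L=\ln(n/k)$.

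### 3.3 Adaptive Submodularity and Policywise Submodularity

Define
$$F(\psi)=\mathbb E[f(\mathrm{dom}(\psi),\Phi)\mid\psi],\qquad \Delta(e\mid S,\psi)=\mathbb E[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\psi].$$
Let $\Delta(e\mid\psi)=\Delta(e\mid\mathrm{dom}(\psi),\psi)$, which is zero if $e\in\mathrm{dom}(\psi)$. For a set or policy $\sigma$, let $\Delta(\sigma\mid\psi)$ be the expected gain of $\sigma$ on top of $\mathrm{dom}(\psi)$, given $\psi$.

**Definition 1** (Golovin and Krause 2011). The function $f$ is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *adaptive monotone* if $\Delta(e\mid\psi)\ge0$ for all $e,\psi$.

**Definition 2** (Tang and Yuan 2021a,b). Fix positive costs $c'$ and a budget $B'$.

- The function $f$ is *policywise submodular* for $(c',B')$ if the following holds whenever $\psi\subseteq\psi'$, $c'(\mathrm{dom}(\psi'))\le B'$ and $S\cap\mathrm{dom}(\psi')=\emptyset$. Over policies that select only from $S$ and spend at most $B'-c'(\mathrm{dom}(\psi'))$, we have $\max_\sigma\Delta(\sigma\mid\psi')\le\max_\sigma\Delta(\sigma\mid\psi)$.
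- It is *weak policywise submodular* for $(c',B')$ if the following holds whenever $c'(\mathrm{dom}(\psi))\le B'$. For every $\sigma$ that spends at most $B'-c'(\mathrm{dom}(\psi))$, the gain $\Delta(\sigma\mid\psi)$ is at most the optimal expected utility under $(c',B')$.

As in the batch analysis of Tang and Yuan (2021b), these properties are assumed for all $(c',B')$ unless we say otherwise. The first implies the second.

All utilities in this paper are adaptive submodular. Given everything a policy has seen, selecting $e$ at $\psi$ raises $F$ by $\Delta(e\mid\psi)$ in expectation. Three facts follow.

- **(F1)** $\Delta(\sigma\mid\psi)\le\mathbb E\big[\sum_{e\in E(\sigma)}\Delta(e\mid\psi)^+\bigm|\psi\big]$.
- **(F2)** For $S\supseteq\mathrm{dom}(\psi)$, the quantity $\Delta(e\mid S,\psi)$ is the conditional mean of the marginal of $e$ after the states of $S$ are observed. Hence it is nonincreasing in $S$ as long as $e\notin S$.
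- **(F3)** $\sum_e\Delta(e\mid\psi)^-\le F(\psi)$. Indeed, selecting all items with negative marginal lowers the expected utility by at least the left side, and $f\ge0$.

## 4. Cardinality Constraint

We begin with monotone policywise submodular utilities, for which we obtain the exact leading constant.

### 4.1 Algorithm Design

Let $b=\lfloor k/r\rfloor$. The policy $\pi^g$ is the batch greedy policy of Chen and Krause (2013).

**Algorithm 1 (policy $\pi^g$).** Start with $S=\emptyset$ and $\psi=\emptyset$. Repeat $r$ times:

1. Add $b$ items to $S$ one at a time, each maximizing $\Delta(e\mid S,\psi)$ over $e\notin S$.
2. Observe the new items and update $\psi$.

### 4.2 Performance Analysis

**Theorem 1.** *Let $f$ be adaptive monotone, adaptive submodular and policywise submodular. Then $\pi^g$ has ratio at least $(1-o(1))\ln x/x$ as $x\to\infty$, uniformly in $n,k,r$.*

The proof uses two lemmas. The first is stated with general costs because Section 5 needs it too.

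**Lemma 1.** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{R+1}$ be $\sigma$-fields on a finite probability space. For $t\in[R]$, let $\tau_t\ge0$ be $\mathcal G_t$-measurable and let $X_t\in\mathbb R^E_{\ge0}$ be $\mathcal G_{t+1}$-measurable, with $X_1\ge\dots\ge X_R$. Put*
$$\bar\tau=\frac1R\sum_t\mathbb E\tau_t,\qquad\delta=\sum_{t,e}\mathbb E\big(\mathbb E[X_t(e)\mid\mathcal G_t]-\tau_tc(e)\big)^+ .$$
*Then for every fixed $U\subseteq E$ and $\beta>0$,*
$$\mathbb E\max_{T\subseteq U,\ c(T)\le\beta}X_R(T)\le\delta+\beta\Big(\frac{c(U)}\beta\Big)^{1/R}\bar\tau .$$

*Proof:* By continuity we may assume $\tau_t>0$, and we may also assume $U\neq\emptyset$. Define
$$X'_t(e)=X_t(e)\min\Big\{1,\frac{\tau_tc(e)}{\mathbb E[X_t(e)\mid\mathcal G_t]}\Big\},\qquad X'(e)=\min_tX'_t(e),$$
with factor $1$ if the denominator vanishes. We have $X_R\le X'+\sum_t(X_t-X'_t)$, and the last term has expected total mass $\delta$. It remains to bound $X'(T)$.

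Let $M(e)=\prod_t\frac{X'_t(e)}{\tau_tc(e)}$. The $t$-th factor has mean at most one given $\mathcal G_t$, so $\mathbb E[M(e)\mid\mathcal G_1]\le1$. Hence $Z=\sum_{e\in U}c(e)M(e)/c(U)$ satisfies $\mathbb E[Z\tau_1]\le\mathbb E\tau_1$. Also $(X'(e)/c(e))^R\le M(e)\prod_t\tau_t$. For $T\subseteq U$ with $c(T)\le\beta$, Hölder's inequality and the AM–GM inequality give
$$X'(T)\le\beta^{1-1/R}\big(c(U)\,Z\tau_1\tau_2\cdots\tau_R\big)^{1/R}\le\beta\Big(\frac{c(U)}\beta\Big)^{1/R}\frac{Z\tau_1+\tau_2+\dots+\tau_R}{R}.$$
The right side does not depend on $T$. Taking expectations finishes the proof. $\Box$

For an integer $a\in[b]$, let $g(\psi)=\max_{|S|\le a}\Delta(S\mid\psi)$.

**Lemma 2.** *Under the assumptions of Theorem 1, for every $\psi$ and integer $R\ge1$,*
$$\Delta(\pi^*\mid\psi)\le K\,g(\psi),\qquad\text{where }K=R+\frac ka\Big(\frac nk\Big)^{1/R}.$$

*Proof:* By monotonicity, the best unconstrained policy within a set $S$ selects all of $S$. Policywise submodularity with unit costs and budget $n$ therefore gives $g(\psi')\le g(\psi)$ for $\psi\subseteq\psi'$.

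Starting from $\psi$, run $R$ auxiliary greedy batches of $a$ items each, or fewer if the items run out. Given its past, each batch gains at most $g(\psi)$. By (F2) and the greedy rule, every item then has expected marginal at most $g(\psi)/a$ on top of that batch.

Apply Lemma 1 with $\tau_t=g(\psi)/a$, $U=E$ and $\beta=k$. Here $X_t$ is the vector of marginals after batch $t$ is observed, so $\delta=0$. By (F1), running $\pi^*$ after the auxiliary batches gains at most $k(n/k)^{1/R}g(\psi)/a$. By monotonicity, the total gain of the auxiliary batches and $\pi^*$ is at least $\Delta(\pi^*\mid\psi)$. $\Box$

*Proof of Theorem 1:* Suppose that every batch started at any $\psi$ gains at least $\eta\,\Delta(\pi^*\mid\psi)$, where $0<\eta\le1$. Let $F_t$ be the expected utility after $t$ batches. Monotonicity gives $F_t-F_{t-1}\ge\eta(\mathrm{OPT}-F_{t-1})$, so the ratio is at least $1-\exp(-r\eta)$.

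By (F1), the first item of a batch shows that $\eta=1/k$ is valid. This proves the theorem when $k/r\le x/\ln x$.

Otherwise, note that $S\mapsto\Delta(S\mid\psi)$ is monotone and submodular by (F2). So $b$ greedy steps gain at least $(1-\exp(-b/a))g(\psi)$ (Nemhauser et al. 1978). By Lemma 2, $\eta=(1-\exp(-b/a))/K$ is valid. Choose
$$a=\Big\lfloor\frac b{\ln x}\Big\rfloor,\qquad R=\Big\lceil\frac{L}{\ln x-3\ln\ln x}\Big\rceil .$$
Then $a\to\infty$, $k/a=(1+o(1))r\ln x$, and $(n/k)^{1/R}\le x/\ln^3x$. Hence $K=(1+o(1))rx/\ln x$. Since $\exp(-b/a)\le1/x$, we get $r\eta=(1-o(1))\ln x/x$. $\Box$

## 5. Knapsack Constraint

We now drop monotonicity and assume only the weak property. The function $g$ of Section 4 may now increase with $\psi$, so a late batch cannot be compared directly with an early one.

Instead, we show that $r$ batches are competitive with every fully adaptive policy that is confined to a fixed pool of items and a reduced budget. We then cut one long adaptive run into $O(\Lambda)$ stages, each confined to such a pool. The weak property transfers each stage back to the original prior.

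### 5.1 Algorithm Design

A *sampling policy* considers items one at a time and never considers an item twice. A fresh fair coin decides whether the item is selected or discarded. In the policies below, the *score* of a considered item is the marginal utility used to choose it.

Call an item *small* if it costs at most $B/(2r)$, and *large* otherwise.

**Algorithm 2 (policy $\pi^s$).** Start with $S=\emptyset$ and $\psi=\emptyset$. For $t=1,\dots,r$:

1. Among unconsidered small items with $\Delta(e\mid S,\psi)>0$, consider one that maximizes $\Delta(e\mid S,\psi)/c(e)$. Add it to $S$ with probability $1/2$.
2. Repeat step 1 until no such item remains or the items considered in this batch cost at least $B/(2r)$.
3. Observe the newly selected items and update $\psi$.

Each batch considers items of total cost less than $B/r$, so $\pi^s$ is feasible.

**Algorithm 3 (policy $\gamma(H,t)$, for $H\subseteq E$).** Repeat at most $t$ times:

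1. Find an unconsidered $e\in H$ that maximizes $\Delta(e\mid\psi)/c(e)$.
2. Stop if there is none, if its marginal is not positive, or if it would raise the total considered cost above $B$.
3. Otherwise consider $e$. With probability $1/2$, select it, observe it and update $\psi$.

Let $\pi^l=\gamma(\{\text{large items}\},r)$, and let $o$ maximize $f(e)$. **Our policy** runs one of $\pi^s$, $\pi^l$ and $\{o\}$, chosen uniformly at random. It is feasible, uses at most $r$ batches, and evaluates $O(n^2)$ marginals.

### 5.2 Performance Analysis

We have not optimized constants. Fix any positive $A\ge f_{avg}(\pi^s)$, and put
$$y=\sqrt{1+x},\qquad\beta=B/y,\qquad G=y^r.$$
Since $\ln(1+x)\le x/\sqrt{1+x}$, we have $1\le y\le\Lambda$.

Call a small item *tiny* if it costs at most $\beta/2$. Let $V$ be the optimal utility of a feasible policy that selects only tiny items.

The first part of the next lemma is known (Tang 2021). We include a short proof.

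**Lemma 3.** *Let $\pi$ be a sampling policy and let $\sigma$ be any policy. Then $f_{avg}(\sigma)\le2f_{avg}(\pi@\sigma)$.*

*Suppose also that each score is nonnegative and is at least the item's marginal given the states of all previously selected items. Let $\Sigma$ be the total score, $\Psi$ the final observation of $\pi$, and $N$ the set of items that $\pi$ never considers. Then*
$$f_{avg}(\sigma)\le2\Big(f(\emptyset)+\mathbb E\Sigma+\mathbb E\sum_{e\in E(\sigma)\cap N}\Delta(e\mid\Psi)^+\Big).\tag{1}$$

*Proof:* Run $\sigma$ first and then $\pi$. When $\pi$ considers $e$, let $d(e)$ be the negative part of its marginal given the states of all items selected so far. The coins are fair, so the sums of $d(e)$ over selected and over discarded items have the same expectation $d$.

The selected items give $f_{avg}(\sigma@\pi)\ge f_{avg}(\sigma)-d$. A discarded item with $d(e)>0$ is never selected, and its final marginal is at most $-d(e)$. So (F3) gives $d\le f_{avg}(\sigma@\pi)$. This proves the first claim.

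For (1), apply (F1) to $\sigma$ in $\pi@\sigma$. Every considered item contributes at most its score, whether $\pi$ or $\sigma$ selects it. $\Box$

**Lemma 4.** *Suppose that $t=n$, or that every item of $H$ costs at least $B/(2t)$. Let $v=f_{avg}(\gamma(H,t))$ and let $\Sigma$ be the total score of $\gamma(H,t)$. Let $\rho$ be the largest final value of $\Delta(e\mid\Psi)^+/c(e)$ over unconsidered $e\in H$, or zero if there is none. Then*
$$\mathbb E\Sigma=2(v-f(\emptyset)),\qquad B\,\mathbb E\rho\le4v+\max_{e\in H}f(e),$$
*where an empty maximum is zero.*

*Proof:* The identity follows from the fair coins. Suppose $\rho>0$. Every considered item had density at least $\rho$. There are two cases.

- If $t$ items were considered, then $t<n$, so their total cost is at least $B/2$. Thus $B\rho\le2\Sigma$.
- Otherwise the best remaining item $e$ did not fit. Thus $B\rho\le\Sigma+\Delta(e\mid\Psi)\le\Sigma+f(e)$.

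Taking expectations proves the inequality. $\Box$

**Lemma 5.**

(i) *Every policy that selects only tiny items and spends at most $3B$ has utility at most $34V$.*

(ii) $\mathrm{OPT}\le14V+12f_{avg}(\pi^l)+6\Lambda f(o)$.

*Proof:* Let $\gamma_0=\gamma(\{\text{tiny items}\},n)$. By Lemma 4, it satisfies $f(\emptyset)+\mathbb E\Sigma\le2V$ and $B\,\mathbb E\rho\le5V$. Inequality (1) gives the bound $2(2V+15V)$ in (i).

For (ii), apply (1) to $\pi=\gamma_0@\pi^l$ and $\sigma=\pi^*$. This $\pi$ is a sampling policy because its two parts use disjoint items. Inside the parentheses of (1):

- The tiny items, together with $f(\emptyset)$, contribute at most $7V$.
- The large items contribute at most $6f_{avg}(\pi^l)+f(o)$, by Lemma 4.
- Every other item costs more than $\beta/2$. So $\pi^*$ selects at most $2y$ of them, and they contribute at most $2yf(o)$.

Finally, $1+2y\le3\Lambda$. $\Box$

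It remains to bound $V$. The next lemma compares $\pi^s$ with policies confined to a fixed pool.

**Lemma 6.** *Let $D$ and $U$ be fixed disjoint sets of small items with $c(D)\le B$ and $c(U)\le G\beta$. If $\sigma$ selects only from $D\cup U$ and spends at most $\beta$ on $U$, then $f_{avg}(\sigma)\le26A$.*

*Proof:* Let $S_t$ and $\Psi_t$ be the selected set and the observation of $\pi^s$ after $t$ batches. Let $\mathcal G_t$ record the run just before batch $t$ is observed, and let $\mathcal G_{r+1}$ record the whole run. The selected items and the discarded items each have expected total score $f_{avg}(\pi^s)-f(\emptyset)\le A$.

*Thresholds.* Let $\tau_t$ be the largest value of $\Delta(e\mid S_t,\Psi_{t-1})^+/c(e)$ over small items still unconsidered after batch $t$, or zero if there is none. If $\tau_t>0$, the items considered in batch $t$ cost at least $B/(2r)$. By (F2), each had density at least $\tau_t$. Summing over the batches gives
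$$\bar\tau=\frac1r\sum_t\mathbb E\tau_t\le\frac{4A}B .$$

*Negative marginals.* Put
$$\nu_t(e)=\mathbb E\big[\Delta(e\mid\Psi_t)^--\Delta(e\mid\Psi_{t-1})^-\bigm|\mathcal G_t\big].$$
This is nonnegative. For an unselected item, this follows from adaptive submodularity. For an item selected in batch $t$, both negative parts are zero, because its score was positive. They are also zero for items selected earlier. Telescoping and (F3) give $\sum_{t,e}\mathbb E\nu_t(e)\le A$. Moreover,
$$\mathbb E[\Delta(e\mid\Psi_t)^+\mid\mathcal G_t]\le\Delta(e\mid S_t,\Psi_{t-1})^++\nu_t(e).\tag{2}$$
Indeed, the left side is zero if $\Delta(e\mid\Psi_{t-1})\le0$. Otherwise it equals $\Delta(e\mid S_t,\Psi_{t-1})+\nu_t(e)$, by (F2).

*Discarded items.* Apply (2) to each discarded item in the batch that discards it. By (F2), the first term on the right is at most its score. So the final positive marginals of all discarded items have expected sum at most $2A$.

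*Unconsidered items.* Let $X_t(e)=\Delta(e\mid\Psi_t)^+$ if $e$ is small and unconsidered after batch $t$, and let $X_t(e)=0$ otherwise. These vectors are nonincreasing. By (2), Lemma 1 applies with $R=r$ and $\delta\le A$. Applying it to $D$ with budget $c(D)$, and to $U$ with budget $\beta$, gives
$$\mathbb EX_r(D)\le A+c(D)\bar\tau\le5A,\qquad \mathbb E\max_{T\subseteq U,\ c(T)\le\beta}X_r(T)\le A+\beta y\bar\tau\le5A .$$

By (F1), $f_{avg}(\pi^s@\sigma)\le A+2A+5A+5A=13A$. Lemma 3 completes the proof. $\Box$

The weak property enters only through the next lemma.

**Lemma 7.** *Let $f$ be weak policywise submodular. Let $D=\mathrm{dom}(\psi)$, $U\subseteq E\setminus D$ and $\beta'>0$. If $\sigma$ selects only from $U$ and spends at most $\beta'$, then $\Delta(\sigma\mid\psi)\le f_{avg}(\sigma')$ for some policy $\sigma'$ that selects only from $D\cup U$ and spends at most $\beta'$ on $U$.*

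*Proof:* Choose $\varepsilon>0$ such that $\varepsilon|D|<1$ and no subset of $U$ has cost in $(\beta',\beta'+\varepsilon|D|]$. Let $c'$ equal $\varepsilon$ on $D$, equal $c$ on $U$, and equal $\beta'+1$ elsewhere. Let $B'=\beta'+\varepsilon|D|$.

After $\psi$, the remaining budget is $\beta'$, so the weak property for $(c',B')$ applies to $\sigma$. Every policy feasible for $(c',B')$ has the form required of $\sigma'$. $\Box$

**Lemma 8.** *If $f$ is weak policywise submodular, then $V\le5\cdot10^5\Lambda A$.*

*Proof:* Put
$$\lambda=\frac{10^5\Lambda A}B,\qquad m=\lceil2\Lambda\rceil+1,\qquad q_j=G^{\,j-m}\quad(j\in[m]).$$
We define an auxiliary fully adaptive sampling policy $\Pi$. An item is *live* if it is tiny, unconsidered, and satisfies $\Delta(e\mid\psi)\ge\lambda c(e)$ for the current observation $\psi$. An item that is not live never becomes live again.

The policy makes $m$ passes. At the start of pass $j$, it marks each live item independently with probability $q_j$. Let $U_j$ be the marked set. It then scans the items in a fixed order and considers every marked item that is still live when reached. Selected items are observed at once.

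The policy *aborts* as soon as its total considered cost reaches $B$. In that case all later sets $U_j$ are empty. Let $C$ be the total considered cost and let $Q$ be the expected total score. Then $\mathbb EC\le Q/\lambda$.

*Step 1: the marked sets are small.* Let $C_j$ be the cost considered in pass $j$. Let $Y_j$ be the cost of the items that are live when reached in pass $j$, marked or not. An item's mark has no influence on the run before the item is reached, so $\mathbb EC_j=q_j\mathbb EY_j$.

If pass $j+1$ starts, every item live at that moment is counted in $Y_j$. Hence
$$\mathbb Ec(U_{j+1})\le q_{j+1}\mathbb EY_j=G\,\mathbb EC_j.$$
Also $G^{2\Lambda}=\exp(L)\ge c(E)/B$ and $G\ge y$, so $\mathbb Ec(U_1)\le q_1c(E)\le G\beta$. Therefore
$$\sum_j\mathbb Ec(U_j)\le G\beta+G\,\mathbb EC.\tag{3}$$

*Step 2: the total score is small.* Cut each $U_j$, in scanning order, into consecutive pieces of cost at most $G\beta$, all but the last costing more than $G\beta/2$. This is possible because tiny items cost at most $\beta/2$.

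Cut the processing of each piece into *stages*, starting a new stage whenever the current one has considered cost at least $\beta/2$. These cuts are only for the analysis and do not change $\Pi$. Each stage considers cost at most $\beta$. By (3), the number $J$ of stages satisfies
$$\mathbb EJ\le m+\frac{2}{G\beta}\sum_j\mathbb Ec(U_j)+\frac{2\,\mathbb EC}\beta\le m+2+\frac{4Q}{\lambda\beta}.$$

Condition on the run up to the start of a stage, including the marks of the current pass. The current observation $\psi$ consists of tiny items of total cost less than $B$. The stage selects from a now fixed set of cost at most $G\beta$, and it spends at most $\beta$. By Lemmas 7 and 6, its expected gain is at most $26A$. So its expected score is at most $52A$.

Summing over the stages that are started gives $Q\le52A\,\mathbb EJ$. Since $m+2\le6\Lambda$ and $\lambda\beta\ge10^5A$, we obtain $Q\le312\Lambda A+Q/2$. Thus
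$$Q\le624\Lambda A,\qquad\Pr[\text{abort}]\le\frac{\mathbb EC}B\le\frac Q{\lambda B}<\frac1{136}.$$

*Step 3: little remains after $\Pi$.* Let $\sigma^*$ attain $V$, and let $\Psi$ be the final observation of $\Pi$.

If $\Pi$ does not abort, no live item remains, because $q_m=1$. By (F1), $\Delta(\sigma^*\mid\Psi)$ is then at most $\lambda B$ plus the total score of the discarded items.

If $\Pi$ aborts, then $c(\mathrm{dom}(\Psi))\le2B$. Apply Lemma 7 with $\beta'=B$ and with $U$ the unselected tiny items. Here $\sigma^*$ reads the states of already selected items from $\Psi$. Lemma 5(i) then gives $\Delta(\sigma^*\mid\Psi)\le34V$.

Combining the two cases with Lemma 3,
$$V\le2f_{avg}(\Pi@\sigma^*)\le2\Big(f(\emptyset)+Q+\lambda B+\frac{34V}{136}\Big).$$
Since $f(\emptyset)\le A$, this gives $V\le4(1+624+10^5)\Lambda A$. $\Box$

We can now state the main result.

**Theorem 2.** *Let $f\ge0$ be adaptive submodular and weak policywise submodular, but not necessarily monotone. For every knapsack constraint and every $r\ge1$, the policy of Section 5.1 uses at most $r$ batches and has ratio $\Omega(\ln(1+x)/x)$. The implied constant is absolute.*

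*Proof:* Combine Lemmas 5(ii) and 8, and let $A$ decrease to $f_{avg}(\pi^s)$. This gives
$$\mathrm{OPT}\le7\cdot10^6\,\Lambda\,\big(f_{avg}(\pi^s)+f_{avg}(\pi^l)+f(o)\big).$$
The utility of our policy is one third of the sum in parentheses. $\Box$

*Remark:* Under a cardinality constraint, $\gamma(E,r)$ has ratio at least $r/(8k)$. In the notation of Lemma 4, we have $r\rho\le\Sigma$, so (1) gives $\mathrm{OPT}\le2(2v+2vk/r)\le8vk/r$. Running either this policy or that of Theorem 2, with equal probability, gives ratio $\Omega(r/k+1/\Lambda)$.

## 6. Bounding the Batch Query Complexity from Below

Both of our instances draw a random partition of $E$. The state of an item is the class that contains it, and $f(S,\Phi)$ is the number of classes that meet $S$.

Call an item *free* at $\psi$ if it lies in no observed class. Then $\Delta(e\mid\psi)$ is one for free items and zero for all others. So $f$ is adaptive monotone and adaptive submodular for every distribution of the partition.

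For $\theta>0$, the *Ewens distribution* on a finite set gives a partition with classes $P_1,\dots,P_j$ probability proportional to $\theta^j\prod_i(|P_i|-1)!$. We use three standard properties (Ewens 1972, Pitman 2006).

- **(E1)** Its restriction to a subset is Ewens with the same $\theta$.
- **(E2)** Given that specified sets are classes, the partition of the remaining items is Ewens with the same $\theta$.
- **(E3)** On $s$ items, the number of classes is distributed as a sum of independent Bernoulli variables with means $\theta/(\theta+i)$, for $0\le i<s$.

**Lemma 9.** *Under the Ewens distribution, $f$ is policywise submodular.*

*Proof:* Fix costs $c'$. Define $w(W,z)$ recursively by
$$w(W,z)=\max\Big\{0,\ \max_{e\in W,\ c'(e)\le z}\big(1+\mathbb E\,w(W\setminus P_e,\ z-c'(e))\big)\Big\},$$
where $P_e$ is the class of $e$ in an Ewens partition of $W$.

Selecting an item that is not free gives neither utility nor information. By (E1), (E2) and induction on $|W|$, the best gain from a set $S$ at $\psi$ with budget $z$ is therefore $w(W,z)$, where $W$ is the set of free items in $S$.

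If $W\subseteq W'$, then (E1) couples the two partitions so that $W\setminus P_e\subseteq W'\setminus P'_e$. Induction on $|W'|$ gives $w(W,z)\le w(W',z)$. The set of free items shrinks as $\psi$ grows, which proves the lemma. $\Box$

**Theorem 3.** *For all $n\ge3k$ and $1\le r\le k$, there is an adaptive monotone, adaptive submodular and policywise submodular instance with cardinality constraint $k$ on which every $r$-batch policy has ratio at most*
$$\Big(1-\frac1{2\sqrt k}\Big)^{-1}\Big(\frac rk+\frac{\ln(1+x)}x\Big).$$

*Proof:* Use the Ewens distribution with $\theta=k/L$. By (E1)–(E3), whatever has been observed, a batch of $s$ items has expected gain at most
$$\sum_{i=0}^{s-1}\frac\theta{\theta+i}\le1+\theta\ln(1+s/\theta).$$
The $r$ batch sizes sum to at most $k$ on every run. By concavity, the expected utility is at most
$$r+r\theta\ln\Big(1+\frac k{r\theta}\Big)=r+k\,\frac{\ln(1+x)}x.$$

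A fully adaptive policy that keeps selecting free items obtains $\min\{k,Z\}$, where $Z$ is the number of classes. Since $L\ge1$,
$$\mathbb EZ\ge\theta\ln(1+n/\theta)=\frac kL\ln\Big(1+\frac{Ln}k\Big)\ge k.$$
Lower the Bernoulli means in (E3) to obtain $Z'\le Z$ with mean $k$ and variance at most $k$. Then
$$\mathrm{OPT}\ge k-\mathbb E(k-Z')^+=k-\tfrac12\mathbb E|Z'-k|\ge k-\tfrac12\sqrt k.\qquad\Box$$

Theorems 1–3 and the remark after Theorem 2 give the full tradeoff.

**Corollary 1.** *Let $n\ge3k$ and $1\le r\le k$. Over nonnegative, adaptive submodular and weak policywise submodular utilities, the best ratio that $r$-batch policies can guarantee under a cardinality constraint is*
$$\Theta\Big(\frac rk+\frac{\ln(1+x)}x\Big).$$
*The same holds for the subclass of monotone policywise submodular utilities. For that subclass, the best ratio is $(1+o(1))\ln x/x$ when $x\to\infty$ and $(k/r)(\ln x)/x\to\infty$.*

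In particular, a constant ratio requires $\Omega(\min\{k,\ln(n/k)\})$ batches even under policywise submodularity.

Finally, we show that the quantifier over cost functions cannot be dropped. The construction uses hidden classes of geometrically decreasing sizes, in the spirit of the lower bound of Esfandiari et al. (2021).

**Proposition 1.** *Let $k\ge2$, $1\le r\le k$ and $n=k^{2r+1}$. There is an adaptive monotone and adaptive submodular instance that is weak policywise submodular for every cardinality constraint, and on which every $r$-batch policy with budget $k$ has ratio at most $(r+1)/k=(r+1)\exp(-x/2)$.*

*Proof:* Choose a uniformly random chain $E=E_0\supset E_1\supset\dots\supset E_r$ with $|E_j|=k^{2(r-j)+1}$. The classes are the $r$ sets $E_{j-1}\setminus E_j$ and the $k$ singletons of $E_r$.

With budget $k'$, the optimum is $\min\{k',k+r\}$. No policy with that budget gains more after any observation. This proves the weak property for cardinality constraints, and it shows that $\mathrm{OPT}=k$.

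Call batch $t$ *lucky* if it meets $E_t$. The policy's coins and $E_1,\dots,E_{t-1}$ determine whether an earlier batch was lucky. If none was, they also determine batch $t$. Given this information, each item lies in $E_t$ with probability at most $k^{-2}$.

The policy selects at most $k$ items, so some batch is lucky with probability at most $1/k$. If no batch is lucky, the utility is at most $r$. Hence the expected utility is at most $r+1$. $\Box$

## 7. Conclusion

We determined, up to a constant factor, how much utility $r$ batches can guarantee under weak policywise submodularity. The assumption reduces the worst-case loss from a factor that can be exponential in $x$ to $O(x/\ln(1+x))$, also for non-monotone utilities and knapsack constraints. Adding monotonicity and full policywise submodularity improves the guarantee by at most a constant factor. We found the leading constant only for that smaller class under a cardinality constraint. Whether the same constant holds under the weak property remains open.
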